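# On the exact price of improving the adaptive kernel estimate of a density

Claude

*Autonomous unpublished manuscript*

ABSTRACT. — We consider the estimate of $f(0)$ given by a second order kernel (even, Lipschitz, compactly supported) and the plug-in bandwidth. A competitor is allowed, asymptotically, $\Lambda$ times its mean square error on every ball of twice differentiable densities. We determine how much it can then gain at a smooth density with $f(0)f''(0)\ne0$. The answer is the value of a one-dimensional Gaussian problem and depends neither on the kernel nor on the density. Nothing is gained for $\Lambda=1$. As $\varepsilon\to0$, the tolerance $\Lambda=1+\varepsilon$ buys a relative gain equivalent to $\frac{8}{5\pi}\varepsilon\sqrt{\log(1/\varepsilon)}$. Removing the leading bias term costs exactly $\Lambda=(9+\sqrt{17})/8$. If the bandwidth is chosen on a separate subsample, our competitors keep their guarantee over all densities. There is no Stein effect at any finite number of points. In contrast, on one known ball with $f(0)$ bounded below, the estimate with a separately chosen bandwidth is dominated.

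*Key words:* Plug-in bandwidth, risk ratio, asymptotic admissibility, bias reduction.

RÉSUMÉ. — On autorise un estimateur de $f(0)$ à avoir asymptotiquement, sur chaque boule de densités deux fois dérivables, $\Lambda$ fois le risque de l'estimateur adaptatif à noyau d'ordre deux. On détermine le gain qu'il peut alors réaliser en une densité régulière. Ce gain est nul pour $\Lambda=1$, et la suppression du terme principal du biais coûte exactement $\Lambda=(9+\sqrt{17})/8$.

*Classification A.M.S.:* 62G07, 62G20, 62C15.

## 1. INTRODUCTION

Given a sample $X_1,\dots,X_n$ from a density $f$ on $\mathbb R$, put

$$\hat f_h(x)=(nh)^{-1}\sum_{i=1}^nK((x-X_i)/h),\qquad \|K\|^2=\int K^2,\qquad k_2=\int u^2K(u)\,du. \tag{1.1}$$

When $f(0)f''(0)\neq0$, the leading part of the mean square error $R(f,\hat f_h)$ at $0$ is smallest for

$$nh^5=\|K\|^2f(0)/(k_2^2f''(0)^2), \tag{1.2}$$

and the absolute bias is then half the standard deviation. Woodroofe [20] inserted preliminary estimates in (1.2) and obtained an adaptive estimate $S_n$ with the same asymptotic risk.

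At a given smooth density $S_n$ is easily beaten, for instance by the methods of Parzen [17], Terrell and Scott [19] or Abramson [1]. Bretagnolle and Mielniczuk [5] asked whether an improvement can be uniform. They proved that

$$\liminf_n\ \inf_{T_n}\ \sup_f\ R(f,T_n)/R(f,S_n)\ge1, \tag{1.3}$$

where $f$ ranges over densities with a bounded second derivative near $0$. This excludes a competitor which gains a fixed percentage everywhere. It does not exclude the competitor one would really want, which gains at smooth densities and loses nothing, or little, elsewhere.

We find the exact trade-off. Suppose that the risk of $T_n$ is asymptotically at most $\Lambda$ times that of $S_n$ on every ball of twice differentiable densities. At a smooth density with $f(0)f''(0)\ne0$, the infimum of the possible limits of the risk ratio is then

$$\rho(\Lambda)=\tfrac45\inf\Big\{E_0\big(\delta(Z)+\tfrac12\big)^2:\ E_\mu(\delta(Z)-t)^2\le\Lambda E_\mu(Z-t)^2\ \text{ for all }\mu,t\Big\}, \tag{1.4}$$

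where $Z$ is $N(\mu,1)$. We show that $\rho(1)=1$ and find the behaviour of $\rho$ at both ends of its range. The price of bias reduction is obtained in closed form. So is the whole trade-off for estimation at many points, in the limit where none of them carries an appreciable share of the variance. In that limit the variance can be removed at a vanishing price, while the bias cannot. Finally we show that the situation changes when the ball is known.

It is known that a gain in order of magnitude at one function is paid for in maximal risk; see Lepski [15], Brown and Low [6], Cai and Low [8] and, for adaptive kernel estimates, Brown, Low and Zhao [7]. Low [16] treats the trade-off between maximal bias and maximal variance. Here the comparison is made density by density, and at the level of constants.

With the constraint imposed only for $t=\mu$, (1.4) would be a restricted risk problem of the kind studied by Hodges and Lehmann [14], Efron and Morris [11] and Bickel [3], and used recently by Armstrong, Kline and Sun [2]. The target $t$ is free because $f(0)$ can be moved by undetectable perturbations (*cf.* Donoho [9]). This changes the answers. With $t=\mu$ only, the shift $Z-1/2$ would cost $5/4$, and a tolerance $1+\varepsilon$ would buy a gain of order at least $\sqrt\varepsilon$.

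From [5] we take the idea of perturbing the density in the direction of the kernel itself. As in [5], we also use the Cramér–Rao differential inequality, which goes back to [13]. The case $\Lambda=1$ is a nonparametric counterpart of Hájek's admissibility theorem [12].

## 2. THE CONSTRUCTION

We treat at once $p$ fixed distinct points $x_1,\dots,x_p$. Put $\theta(f)=(f(x_j))_{j\le p}$ and $R(f,T)=E_f|T-\theta(f)|^2$, with the Euclidean norm. Fix disjoint compact intervals $I_j$ of positive length centred at the $x_j$. The ball $\mathscr F_L$ consists of the densities which are twice differentiable on $\bigcup I_j$ and satisfy $|f|,|f'|,|f''|\le L$ there.

A density $f_0$ is *regular* if it lies in some $\mathscr F_L$, if $f_0''$ is Hölder continuous (with any exponent) near each $x_j$, and if $f_0(x_j)f_0''(x_j)\ne0$ for all $j$. Let $h_j$ be its bandwidth (1.2) at $x_j$, and put

$$\sigma_j^2=n^{4/5}f_0(x_j)\|K\|^2/(nh_j),\qquad b_j=n^{2/5}k_2f_0''(x_j)h_j^2/2 .$$

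These numbers do not depend on $n$, and $|b_j|=\sigma_j/2$.

The first $n'=\lceil n/\log n\rceil$ observations form the *pilot sample* and the others the *main sample*. A sequence of probabilities is *negligible* if it decreases faster than every power of $n$. We always assume:

(a) $K$ is even, Lipschitz and zero outside $[-1,1]$, with $\int K=1$ and $k_2\ne0$.

(b) $S_n=(\hat f_{\hat h_j}(x_j))_{j\le p}$ is computed from the whole sample or from the main sample. The $\hat h_j$ are bounded below by a fixed negative power of $n$. At every regular density, $P(|\hat h_j/h_j-1|>\eta)$ is negligible for each $\eta>0$.

For attaining the bounds we assume one of the following.

(c) *Split estimate.* The $\hat h_j$ depend on the pilot sample only, and the kernel estimates use the main sample only.

(c′) *Woodroofe's estimate, in the form studied in* [5]. Everything is computed from the whole sample. The quantity $n\hat h_j^5$ is given by (1.2) at $x_j$, with $f$ replaced by a preliminary kernel estimate, and is truncated to $[n^{-a_1},n^{a_2}]$, where $a_1,a_2>0$. The preliminary kernel has integral one, compact support and a bounded second derivative. Its bandwidth is a constant times $n^{-1/5+\alpha}$, with $0<\alpha<1/5$.

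By Bernstein's inequality, the rule in (c′) satisfies (b), whether it is computed on the whole sample or on the pilot sample.

Let $\Lambda\ge1$. A sequence of estimates $T_n$ is **$\Lambda$-safe** if, for every $L$,

$$R(f,T_n)\le(\Lambda+o(1))R(f,S_n)+o(n^{-4/5})\quad\text{uniformly in }f\in\mathscr F_L. \tag{2.1}$$

It is **strongly $\Lambda$-safe** if $R(f,T_n)\le(\Lambda+o(1))R(f,S_n)$ uniformly over *all* densities.

We shall use the following bound, valid on $\mathscr F_L$ for small $h$ and $\eta\le1/2$:

$$E_f\sup_{|s-1|\le\eta}|\hat f_{sh}(x_j)-\hat f_h(x_j)|^2\le c\,\eta^2\big(h^4+(nh)^{-1}\big). \tag{2.2}$$

Indeed, $-s\,\partial_s\hat f_{sh}$ is the statistic (1.1) with bandwidth $sh$ and kernel $(uK(u))'$. This kernel is bounded, even and of integral zero, so the statistic has mean square $O(h^4+(nh)^{-1})$. Integration in $s$ and the Cauchy–Schwarz inequality give (2.2).

We now describe the limit problem. Let $Z$ be $N(\mu,\operatorname{diag}\sigma_j^2)$ in $\mathbb R^p$, and let $q_\mu$ be the density of this law with respect to the one with $\mu=0$. Denote by $D_\Lambda(\sigma)$ the convex set of rules $\delta$ such that

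$$E_\mu|\delta(Z)-t|^2\le\Lambda(|\sigma|^2+|\mu-t|^2)\qquad\text{for all }\mu,t\in\mathbb R^p. \tag{2.3}$$

Write $\varepsilon=\Lambda-1$, $\psi(z)=\delta(z)-z$ and $m(\mu)=E_\mu\psi(Z)$. If $\varepsilon>0$, maximizing over $t$ shows that (2.3) is equivalent to

$$E_\mu|\delta-E_\mu\delta|^2+(\Lambda/\varepsilon)|m(\mu)|^2\le\Lambda|\sigma|^2\qquad\text{for all }\mu. \tag{2.4}$$

If $\varepsilon=0$, then (2.3) forces $m\equiv0$, and so $\delta(z)=z$ a.e. by completeness.

LEMMA 1. — *Let $T_n$ be $\Lambda$-safe and $f_0$ regular. Then $n^{4/5}R(f_0,S_n)\to\frac54|\sigma|^2$. Put*

$$\xi_n=n^{2/5}(T_n-\theta(f_0))-b,\qquad Z_n=n^{2/5}(S_n-\theta(f_0))-b .$$

*Every subsequence has a further subsequence along which, under $f_0$, the pair $(\xi_n,Z_n)$ converges in law to a pair $(\xi,Z)$, and $E\xi_n\to E\xi$. Here $Z$ is $N(0,\operatorname{diag}\sigma_j^2)$, and*

$$E\big[|\xi-t|^2q_\mu(Z)\big]\le\Lambda(|\sigma|^2+|\mu-t|^2)\qquad\text{for all }\mu,t. \tag{2.5}$$

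*In particular $\delta(Z)=E[\xi\mid Z]$ defines an element of $D_\Lambda(\sigma)$.*

*Proof.* — For a $p$-tuple $g$ of bounded functions with compact support, put

$$u_n(x)=\sum_j\frac{g_j((x-x_j)/h_j)}{(nh_jf_0(x_j))^{1/2}},\qquad \bar u_n=\int u_nf_0=O(n^{-3/5}),\qquad G_n(g)=\sum_{i\le n}(u_n(X_i)-\bar u_n).$$

By Lindeberg's theorem, the finite-dimensional laws of $G_n$ under $f_0$ tend to those of a centred Gaussian process $G$ with covariance $\sum_j\int g_j\tilde g_j$.

Suppose that the $g_j$ are of class $C^2$. For large $n$, the function $f_{n,g}=f_0(1+u_n-\bar u_n)$ is a density. Since $u_n''=O(1)$, it lies in a ball $\mathscr F_L$ which does not depend on $n$. Its likelihood ratio with respect to $f_0$ has second moment $(1+\operatorname{Var}u_n)^n=O(1)$. By expansion of the logarithm, this ratio equals $\exp(G_n(g)-\|g\|^2/2+o_P(1))$.

Define

$$\mu_j(g)=\frac{\sigma_j}{\|K\|}\int g_jK,\qquad t_j(g)=\frac{\sigma_jg_j(0)}{\|K\|}-b_j .$$

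Then $n^{2/5}(\theta(f_{n,g})-\theta(f_0))\to t(g)+b$. Under $f_{n,g}$, the variable $n^{2/5}(\hat f_{h_j}(x_j)-f_{n,g}(x_j))$ has limiting variance $\sigma_j^2$ and limiting mean $\mu_j(g)-t_j(g)$.

By the Cauchy–Schwarz inequality, the probabilities in (b) remain negligible under $f_{n,g}$. As $S_n$ is bounded by a power of $n$, (2.2) shows that $S_n$ differs from $(\hat f_{h_j}(x_j))_j$ by $o(n^{-2/5})$ in quadratic mean. Omitting the pilot sample does not affect this, since $n'=o(n)$. Hence

$$n^{4/5}R(f_{n,g},S_n)\to|\sigma|^2+|\mu(g)-t(g)|^2 .$$

The case $g=0$ gives the first assertion and, by (2.1), shows that $\xi_n$ is bounded in $L^2$ under $f_0$. It also gives $Z_{n,j}=\sigma_jG_n(e_j)+o_P(1)$, where $e_j$ has $K/\|K\|$ in place $j$ and zero elsewhere.

Fix a countable family of $C^2$ tuples $g$. By tightness, extract a subsequence along which $\xi_n$, the $G_n(e_j)$ and all these $G_n(g)$ converge jointly in law. The $L^2$ bound gives $E\xi_n\to E\xi$. Write the risk at $f_{n,g}$ as an expectation under $f_0$. Fatou's lemma gives

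$$E\big[|\xi-t(g)|^2e^{G(g)-\|g\|^2/2}\big]\le\liminf n^{4/5}R(f_{n,g},T_n). \tag{2.6}$$

By (2.1), the right side is at most $\Lambda(|\sigma|^2+|\mu(g)-t(g)|^2)$.

The $C^2$ functions with compact support and a prescribed value at $0$ are dense in $L^2$. So we may choose the family to contain, for each rational $(\mu,t)$, a sequence $g^k$ with $t(g^k)=t$ and $g^k\to\sum_j(\mu_j/\sigma_j)e_j$ in $L^2$. Then $\mu(g^k)\to\mu$, and the exponential in (2.6) tends to $q_\mu(Z)$ in probability. Fatou's lemma yields (2.5) for rational $(\mu,t)$, and then for all $(\mu,t)$. The last assertion follows from Jensen's inequality. □

The next lemma goes in the opposite direction. In it, $\beta$ ranges over the vectors of norm $1/2$ with nonzero coordinates.

LEMMA 2. — *Let $\psi(z,\beta)$ be bounded, measurable, and Lipschitz in $z$ uniformly in $\beta$. Suppose that for each $\beta$ the rule $z+\psi(z,\beta)$ belongs to $D_\Lambda(2|\beta_1|,\dots,2|\beta_p|)$. Then there is a sequence $T_n$, strongly $\Lambda$-safe under* (c) *and $\Lambda$-safe under* (c′)*, with the following property. Let $f_0$ be regular, and let $\psi$ be continuous in its second argument at $\beta=b/|\sigma|$. Then*

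$$n^{2/5}(T_n-\theta(f_0))/|\sigma|\longrightarrow Z+\psi(Z,\beta)+\beta$$

*in law and with the first two moments, where $Z$ is $N(0,\operatorname{diag}\sigma_j^2/|\sigma|^2)$.*

*Proof.* — Assume first (c).

*The estimate.* From the pilot sample form a kernel estimate $\tilde f$ with bandwidth $n^{-1/5}(\log n)^2$. Use a smooth, even, compactly supported kernel with integral one and second moment zero. Put $\tilde\theta_j=\tilde f(x_j)$. At a regular density, $\tilde\theta_j$ has variance $O(n^{-4/5}/\log n)$ and bias $o(n^{-2/5})$, and $\tilde f''(x_j)$ is consistent.

Let $\ell=(\log n)^{1/2}$, and let $\mathscr E$ be the event that all $\tilde\theta_j$ and all $n^{1/5}\hat h_j$ lie in $[1/\ell,\ell]$. Outside $\mathscr E$ take $T_n=S_n$. On $\mathscr E$ put

$$\tilde\sigma_j^2=\tilde\theta_j\|K\|^2/(n^{1/5}\hat h_j),\qquad\tilde b_j=\pm\tilde\sigma_j/2,$$

with the sign of $k_2\tilde f''(x_j)$, taken positive at zero. Let $\Gamma$ be the covariance matrix of $n^{2/5}S_n$ given the pilot sample. Since $S_n$ is conditionally a mean of i.i.d. vectors, $\Gamma$ has the usual unbiased estimate $\hat\Gamma$. Set

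$$\chi(\Gamma)=\big(1-n^{1/10}\|\Gamma-\operatorname{diag}\tilde\sigma_j^2\|\big)_+,$$

$$T_n=S_n+n^{-2/5}\chi(\hat\Gamma)\,|\tilde\sigma|\ \psi\Big(\frac{n^{2/5}(S_n-\tilde\theta)-\tilde b}{|\tilde\sigma|},\frac{\tilde b}{|\tilde\sigma|}\Big). \tag{2.7}$$

*Safety.* Let $f$ be any density, and condition on a pilot sample in $\mathscr E$. All the bounds in this step are uniform in both.

The vectors averaged in $S_n$ are bounded by $cn^{1/5}\ell$. Bounding their fourth central moment by the squared range times the variance, we get

$$E\|\hat\Gamma-\Gamma\|^2\le c\,n^{-4/5}\ell^2\operatorname{tr}\Gamma . \tag{2.8}$$

Also $|\tilde\sigma|\le c\ell$. So replacing $\chi(\hat\Gamma)$ by $\chi(\Gamma)$ changes $n^{2/5}T_n$ by a variable of mean square at most $cn^{-3/5}\ell^4\operatorname{tr}\Gamma$. This is $o(1)$ times the normalized conditional risk of $S_n$, which is at least $\operatorname{tr}\Gamma$. We may therefore make the replacement.

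If $\chi(\Gamma)=0$, nothing remains to be proved. Otherwise, by convexity of the risk, it suffices to treat (2.7) with the factor $\chi$ replaced by $1$, knowing that $\|\Gamma-\operatorname{diag}\tilde\sigma_j^2\|\le n^{-1/10}$.

The vector $V_n=n^{2/5}(S_n-ES_n)/|\tilde\sigma|$ is then a sum of centred i.i.d. vectors of size $O(n^{-2/5}\ell^2)$. Its covariance is within $o(1)$ of $\Sigma=\operatorname{diag}\tilde\sigma_j^2/|\tilde\sigma|^2$, which has trace one. Hence $V_n$ can be coupled with an $N(0,\Sigma)$ vector at $L^2$ distance $o(1)$, uniformly. Indeed, along any sequence of cases in which $\Sigma$ converges, Lindeberg's theorem gives convergence in law, and the second moments converge as well.

Put $d=n^{2/5}|ES_n-\theta(f)|/|\tilde\sigma|$. Since $z+\psi(z,\beta)$ is uniformly Lipschitz and satisfies (2.3), the coupling gives

$$\big(n^{4/5}E|T_n-\theta(f)|^2\big)^{1/2}/|\tilde\sigma|\le\big(\Lambda(1+d^2)\big)^{1/2}+o(1).$$

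The same quantity for $S_n$ equals $(1+o(1)+d^2)^{1/2}$. Thus the ratio of conditional risks is at most $\Lambda+o(1)$. Integration over the pilot sample proves strong safety.

*The limit.* At a regular density, $P(\mathscr E)\to1$, $\tilde b\to b$ in probability, and $\Gamma-\operatorname{diag}\tilde\sigma_j^2=O_P(n^{-1/5})$. With (2.8) this gives $\chi(\hat\Gamma)\to1$ in probability. Convergence in law now follows from that of $Z_n$ in Lemma 1.

The variables $|Z_n|^2$ are uniformly integrable, since their means converge to the mean of the limit. So are the variables $|\tilde\sigma|^21_{\mathscr E}$, by (b) and the $L^2$ bound on $\tilde\theta$. As $\psi$ is bounded, the first two moments converge.

*The case* (c′). Let $S_n'$ be the split estimate whose bandwidths $\hat h_j'$ are obtained by applying the same rule to the pilot sample, with unchanged $n$, preliminary bandwidth and truncation. Shrink $\mathscr E$ by also requiring these preliminary estimates of $f(x_j)$ to lie in $[1/\ell,\ell]$. Construct $T_n'$ from $S_n'$ as above, and put $T_n=S_n+T_n'-S_n'$.

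Uniformly on $\mathscr F_L$, Bernstein's inequality puts the preliminary estimates of $f(x_j)$ and $f''(x_j)$, from either sample, within $n^{-c}$ of their common means, except with negligible probability. On the rest of $\mathscr E$ the truncation is inactive for large $n$. There both $\hat h_j$ and $\hat h_j'$ equal $h_j^*(1+O(n^{-c/2}))$, where $h_j^*$ is nonrandom and $n^{1/5}h_j^*\in[1/(2\ell),2\ell]$.

At bandwidth $h_j^*$, the estimates from the whole sample and from the main sample differ by $O(n'/(n^2h_j^*))$ in mean square. Together with (2.2) this gives

$$E\big[|S_n-S_n'|^21_{\mathscr E}\big]=O(n^{-4/5}/\ell).$$

Outside $\mathscr E$ we have $T_n=S_n$. On $\mathscr E$ we use the conditional bound for $T_n'$, and pass between primed and unprimed estimates by $|x+y|^2\le(1+\ell^{-1/2})|x|^2+(1+\ell^{1/2})|y|^2$. This proves (2.1). At a regular density $T_n-T_n'=S_n-S_n'=o(n^{-2/5})$ in quadratic mean, so the limit is unchanged. □

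It remains to study the Gaussian problem. For $p=1$ and $\sigma=1$ we write $D_\Lambda$.

LEMMA 3. — (i) *Every $\delta\in D_\Lambda$ satisfies $|m(\mu)|\le\lambda:=(\Lambda-1)/\sqrt\Lambda$ for all $\mu$. Every 1-Lipschitz rule with $|\psi|\le\lambda$ belongs to $D_\Lambda$.*

(ii) *The infimum in* (1.4) *is unchanged if $\psi$ is required to be bounded and Lipschitz.*

(iii) *We have $\rho(1)=1$ and $0<\rho(\Lambda)<1$ for $\Lambda>1$. Moreover*

$$1-\rho(1+\varepsilon)\sim\frac8{5\pi}\,\varepsilon\sqrt{\log(1/\varepsilon)}\quad(\varepsilon\to0),\qquad\log\rho(\Lambda)\sim-\frac\Lambda2\quad(\Lambda\to\infty). \tag{2.9}$$

*Proof.* — The case $\Lambda=1$ was settled after (2.4), so let $\varepsilon>0$. The function $m$ is smooth, and $m'(\mu)=\operatorname{Cov}_\mu(Z,\psi)$. Thus (2.4) and the criterion in (1.4) read

$$2m'+\operatorname{Var}_\mu\psi+(\Lambda/\varepsilon)m^2\le\varepsilon, \tag{2.10}$$

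$$E_0(\delta+\tfrac12)^2=\tfrac54+2m'(0)+m(0)+E_0\psi^2. \tag{2.11}$$

(i) Since $\operatorname{Var}_\mu\psi\ge m'^2$, we have $(1+m')^2+(\Lambda/\varepsilon)m^2\le\Lambda$. In particular $m$ and $m'$ are bounded. Suppose that $m(\mu_0)>\lambda$. Then $m'\le-c<0$ wherever $m\ge m(\mu_0)$. Hence $m\to+\infty$ as $\mu\to-\infty$, which is impossible. If $m(\mu_0)<-\lambda$, argue in the same way to the right of $\mu_0$.

Conversely, a 1-Lipschitz rule has variance at most one, and $1+(\Lambda/\varepsilon)\lambda^2=\Lambda$. This gives (2.4).

(ii) Taking $t=\mu$ in (2.3) bounds $E_\mu\psi^2$ uniformly in $\mu$. Hence $\sup_j\int_j^{j+1}\psi^2<\infty$. The constraint (2.3) is invariant under translations of $\psi$. By Jensen's inequality it is therefore preserved when $\psi$ is convolved with a smooth probability density of compact support. Such convolutions are bounded and Lipschitz, and they approximate $\psi$ in $L^2(N(0,1))$.

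(iii) A small negative constant $\psi$ shows that $\rho(\Lambda)<1$. For the first relation in (2.9), put $\Omega=\sqrt{\log(1/\varepsilon)}$ and fix $0<\eta<1$.

*Small $\varepsilon$: a good rule.* With $W=(1-\eta)\Omega$, take

$$\psi(z)=-\frac{2(1-\eta)\varepsilon}{\pi}\int_0^W\Big(1-\frac sW\Big)e^{s^2/2}\,\frac{\sin sz}{s}\,ds .$$

Then $m$ is the same integral without the factor $e^{s^2/2}$. Thus $m(0)=0$, and $-m'$ is $2(1-\eta)\varepsilon$ times Fejér's probability density, whose value at $0$ is $W/2\pi$. Consequently

$$m'\le0,\qquad|m|\le(1-\eta)\varepsilon,\qquad m'(0)=-(1-\eta)\varepsilon W/\pi .$$

Moreover $|\psi-m|\le\varepsilon\int_0^W(e^{s^2/2}-1)s^{-1}ds\le\varepsilon e^{W^2/2}$, so $\sup\psi^2=o(\varepsilon)$. Hence (2.10) holds for small $\varepsilon$. By (2.11), the gain $\frac54-E_0(\delta+\frac12)^2$ equals $\frac2\pi(1-\eta)^2\varepsilon\Omega-o(\varepsilon)$.

*Small $\varepsilon$: no rule does better.* Let $\delta\in D_\Lambda$. By (i) and (2.10),

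$$|m|\le\varepsilon,\qquad 2m'+E_\mu\psi^2\le\varepsilon .$$

In particular $m'\le\varepsilon/2$. Integrating the second inequality over $\mu\in[j,j+1]$ gives $\int_j^{j+1}\psi^2\le c\varepsilon$. Therefore

$$\int\psi(z)^2(1+z^2)^{-1}dz\le c\varepsilon. \tag{2.12}$$

Choose an even function $F\ge0$, nonincreasing on $[0,\infty)$, with $F(0)=1$, $\int F\le\eta$ and $F(x)=O(x^{-4})$, whose Fourier transform $\hat F$ vanishes outside some interval $[-a,a]$. A normalized dilation of $\int_{|x|}^\infty u^{-5}\sin^6u\,du$ has these properties.

Let $\varphi$ be the standard normal density. The Fourier transform of $m'F$ at $\omega$ is $\int\psi H_\omega$, where

$$H_\omega(z)=\int\varphi'(x-z)F(x)e^{-i\omega x}dx,\qquad\hat H_\omega(s)=-is\,e^{-s^2/2}\hat F(\omega+s).$$

The function $\hat F$ is of class $C^1$. So Plancherel's formula gives $\int(1+z^2)|H_\omega|^2\le c_\eta\omega^4e^{-(|\omega|-a)^2}$ for $|\omega|\ge a+1$. With (2.12) we obtain

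$$|\widehat{m'F}(\omega)|\le c_\eta\sqrt\varepsilon\,\omega^2e^{-(|\omega|-a)^2/2}.$$

Now take $W=(1+\eta)\Omega$ and $\tau=2\pi/W$. The sum of these bounds over the nonzero integer multiples $\omega$ of $W$ is $o(\varepsilon)$. Poisson's summation formula therefore gives

$$\tau\sum_{k\in\mathbb Z}m'(k\tau)F(k\tau)=\int m'F+o(\varepsilon)=-\int mF'+o(\varepsilon)\ge-2\varepsilon-o(\varepsilon).$$

Since $m'\le\varepsilon/2$ and $F$ is monotone on each half-line, the terms with $k\ne0$ contribute at most $\eta\varepsilon/2$ to the left side. So $-\tau m'(0)\le(2+\eta)\varepsilon$ for small $\varepsilon$, uniformly in $\delta$. By (2.11) the gain is at most $(2+\eta)(1+\eta)\varepsilon\Omega/\pi+\varepsilon$.

Letting $\eta\to0$ in the two bounds and multiplying by $4/5$ proves the first relation in (2.9). The summation argument is a perturbed form of the classical extremal property of Fejér's kernel among nonnegative functions of given exponential type (*cf.* Boas and Kac [4]).

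*Large $\Lambda$.* This end behaves as in Bickel's problem [3]. Let $\delta(z)$ be the point of $[z-\lambda,z+\lambda]$ nearest to $-1/2$, a limited translation rule in the sense of [11]. By (i) it belongs to $D_\Lambda$, and

$$E_0(\delta+\tfrac12)^2=E_0(|Z+\tfrac12|-\lambda)_+^2=e^{-(1+o(1))\Lambda/2}.$$

Conversely, let $\delta\in D_\Lambda$ and take $\mu=t=(1+\eta)\sqrt\Lambda+1/2$. Chebyshev's inequality gives $P_\mu(\delta>1/2)\ge c_\eta:=1-(1+\eta)^{-2}$. With $\Phi$ the normal distribution function, the Neyman–Pearson lemma then gives

$$E_0(\delta+\tfrac12)^2\ge P_0(\delta>\tfrac12)\ge\Phi(\Phi^{-1}(c_\eta)-\mu).$$

This proves that $\rho>0$ and, since $\eta$ is arbitrary, the second relation in (2.9). □

## 3. RESULTS

We begin with a single point, $x_1=0$.

THEOREM 1. — *Let $p=1$ and $\Lambda\ge1$, and let $\rho$ be the function* (1.4)*, which satisfies* (2.9).

(i) *If $T_n$ is $\Lambda$-safe, then at every regular density*

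$$\liminf_n R(f_0,T_n)/R(f_0,S_n)\ge\rho(\Lambda).$$

(ii) *For every $\eta>0$ there is a sequence $T_n$, strongly $\Lambda$-safe under* (c) *and $\Lambda$-safe under* (c′)*, such that at all regular densities*

$$\lim_n R(f_0,T_n)/R(f_0,S_n)\le\rho(\Lambda)+\eta .$$

*Proof.* — (i) Apply Lemma 1 along a subsequence which realizes the lower limit. By the inequalities of Fatou and Jensen, this limit is at least $E(\delta(Z)+b)^2/(\frac54\sigma^2)$, with $\delta\in D_\Lambda(\sigma)$. A change of scale, and of sign if $b<0$, shows that this is at least $\rho(\Lambda)$.

(ii) By Lemma 3(ii), choose a bounded Lipschitz $\psi$ which is within $\eta$ of optimal in (1.4). Apply Lemma 2 with $\psi(z,\frac12)=\psi(z)$ and $\psi(z,-\frac12)=-\psi(-z)$. □

Since $\rho>0$, an estimate whose risk is $o(n^{-4/5})$ at one regular density is not $\Lambda$-safe for any $\Lambda$. If only the bias is to be reduced, the price is finite and explicit.

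COROLLARY. — *Let $p=1$, $0\le q\le1$ and*

$$\Lambda_q=\Big(\frac{q+\sqrt{16+q^2}}4\Big)^2,\qquad\text{so that}\quad\Lambda_1=\frac{9+\sqrt{17}}8=1.640\ldots$$

*Suppose that a $\Lambda$-safe sequence removes a fraction $q$ of the bias at one regular density, that is,*

$$\limsup_n n^{2/5}|E_{f_0}T_n-f_0(0)|\le(1-q)|b| .$$

*Then $\Lambda\ge\Lambda_q$. Conversely, one sequence does this at all regular densities while being strongly $\Lambda_q$-safe under* (c)*, or $\Lambda_q$-safe under* (c′).

*Proof.* — After scaling to $\sigma=1$, the rule given by Lemma 1 has $|m(0)|\ge q/2$. Lemma 3(i) gives $(\Lambda-1)/\sqrt\Lambda\ge q/2$, which means $\Lambda\ge\Lambda_q$. For the converse use Lemma 2 with $\psi(z,\beta)=-q\beta$, which Lemma 3(i) permits. □

In a regular parametric model, asymptotic admissibility of the efficient estimate fails from dimension three on. Here it holds for every $p$. With many points, however, a small tolerance buys a large gain. Put

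$$\rho_\infty(\Lambda)=\tfrac15\big(1-2\sqrt{\Lambda-1}\big)_+^2 .$$

THEOREM 2. — *Let $p$ be arbitrary.*

(i) *If $T_n$ is 1-safe, then at every regular density $n^{2/5}(T_n-S_n)\to0$ in probability and $R(f_0,T_n)/R(f_0,S_n)\to1$.*

(ii) *If $T_n$ is $\Lambda$-safe, then $\liminf R(f_0,T_n)/R(f_0,S_n)\ge\rho_\infty(\Lambda)$ at every regular density.*

(iii) *For $\Lambda>1$ and $\eta>0$ there is $w_0=w_0(\Lambda,\eta)>0$ with the following property. Some sequence $T_n$, strongly $\Lambda$-safe under* (c) *and $\Lambda$-safe under* (c′)*, has limiting risk ratio at most $\rho_\infty(\Lambda)+\eta$ at every regular density for which $\max_j\sigma_j^2<w_0|\sigma|^2$.*

*Proof.* — Let $(\xi,Z)$ be any limit given by Lemma 1.

(i) We have $E[\xi\mid Z]=Z$. So (2.5) with $\mu=t=0$ gives $|\sigma|^2\ge E|\xi|^2=|\sigma|^2+E|\xi-Z|^2$, and $\xi=Z$. The risk ratio has lower limit at least $1$ by Fatou's lemma, and upper limit at most $1$ by (2.1).

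(ii) By (2.4), $|E\xi|\le\sqrt\varepsilon\,|\sigma|$. Hence $E|\xi+b|^2\ge(\frac12-\sqrt\varepsilon)_+^2|\sigma|^2$. It remains to divide by $\frac54|\sigma|^2$.

(iii) Work in the Gaussian problem of Lemma 2, where $|\sigma|=1$, and put $w=\max_j\sigma_j^2$. Take $0<\varepsilon'<\varepsilon$ and $0<s<\min(1,\sqrt{\varepsilon'})$, and set

$$v=-2\min(\tfrac12,\sqrt{\varepsilon'}-s)\,\beta .$$

Let $\zeta$ be Lipschitz with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ beyond $\sqrt{1+s^2}$. Define $\psi(z,\beta)=\zeta(|z|)(v-z)$ if $w<w_0$, and $\psi=0$ otherwise. Only the first case needs checking.

Fix $\mu$, and put $\tau=\zeta(\sqrt{1+|\mu|^2})$ and $\delta_0=(1-\tau)Z+\tau v$. The Gaussian Poincaré inequality gives $\operatorname{Var}|Z|\le w$. Hence $E(|Z|-\sqrt{1+|\mu|^2})^2\le2w$, and $E(\zeta(|Z|)-\tau)^2\le c_sw$.

If $\tau=0$, use that $|v-Z|\le2$ wherever $\zeta(|Z|)\neq0$. If $\tau>0$, then $|\mu|\le s$ and $E|v-Z|^4$ is bounded by an absolute constant, so we can use the Cauchy–Schwarz inequality. In both cases

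$$E_\mu|Z+\psi(Z,\beta)-\delta_0|^2\le c_s\sqrt w. \tag{3.1}$$

If $\tau>0$ we also have $|v-\mu|\le\sqrt{\varepsilon'}$. Then, for all $t$,

$$|v-t|^2\le(\sqrt{\varepsilon'}+|\mu-t|)^2\le(1+\varepsilon')(1+|\mu-t|^2).$$

By convexity, $\delta_0$ satisfies (2.3) at this $\mu$ with $1+\varepsilon'$ in place of $\Lambda$. The same is trivially true when $\tau=0$. By (3.1), the rule $z+\psi(z,\beta)$ belongs to $D_\Lambda(\sigma)$ if $w_0$ is small.

At $\mu=0$ we have $\delta_0=v$, and $|v+\beta|^2=(\frac12-\sqrt{\varepsilon'}+s)_+^2$. Take $\varepsilon'$ close to $\varepsilon$, then $s$ small, then $w_0$ small, and apply Lemma 2. □

Thus, when the variance is spread over enough points, an arbitrarily small tolerance removes almost four fifths of the risk. This is the part due to the variance. Making the remaining fifth arbitrarily small costs $\Lambda=5/4$.

Part (i) also gives (1.3) on the union of the balls, with no condition relating $K(0)$ to $\|K\|^2$. Indeed, a competitor violating (1.3) along a subsequence could be completed by $S_n$ to a 1-safe sequence.

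The lower bounds above use balls of arbitrarily large radius, and the next result shows that this is necessary. Let $p=1$, $x_1=0$, $0<a<\min(L,1/|I_1|)$ and

$$\mathscr B=\{f\in\mathscr F_L:\ f(0)\ge a\}.$$

Sacks and Strawderman [18] discovered that minimax linear estimates can be improved on classes of this kind. Donoho and Liu [10] showed that the possible gain in maximal risk is modest. For the bandwidth $nh^5=C$, Corollary 2 of [5] bounds the uniform relative gain by a constant over $C$. The true size is exponential in $C$. The constants below depend only on $K$ and $\mathscr B$.

THEOREM 3. — (i) *There are $c_1,h_*>0$ such that, whenever $1/(nh_*)\le h\le h_*$ and $C=nh^5$, an explicit estimate $T$ satisfies*

$$R(f,T)\le\big(1-e^{-c_1(1+C)}\big)R(f,\hat f_h)\qquad\text{for all }f\in\mathscr B .$$

*Consequently, under* (c)*, there are estimates with $R(f,T_n)\le R(f,S_n)$ for all $f\in\mathscr B$, and with $\limsup R(f_0,T_n)/R(f_0,S_n)<1$ at every regular $f_0\in\mathscr B$.*

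(ii) *Suppose moreover that $K$ is of class $C^2$ and $K(0)>\|K\|^2$. Then there is $c_2>0$ such that, for every sufficiently large fixed $C$ and $nh^5=C$,*

$$\liminf_n\ \inf_{T}\ \sup_{f\in\mathscr B}\ R(f,T)/R(f,\hat f_h)\ge1-e^{-c_2C}.$$

*Proof.* — (i) Put

$$V=\sqrt{nh}\,(\hat f_h(0)-f(0)),\qquad U=\sqrt{nh}\,(\hat f_h(0)-\hat f_{2h}(0))=(nh)^{-1/2}\sum_iJ(X_i/h),$$

where $J(u)=K(u)-\frac12K(u/2)$. The Cauchy–Schwarz inequality gives $\int KJ\ge(1-2^{-1/2})\|K\|^2>0$. On $\mathscr B$, Taylor's formula gives $|EU|,|EV|\le B:=c\sqrt C$ and $EV^2\le c(1+C)$. Put $\kappa=\frac a2\int KJ$ and $s_0=(B+1)/\kappa$.

Let $P_s$ be the law of the sample tilted by $e^{sU}$, for $0\le s\le2s_0$. Here $s/\sqrt{nh}=O((nh)^{-1/2}+h^2)$, which is small when $h_*$ is small. Under $P_s$ the observations are i.i.d. with density $f\cdot(1+O(s/\sqrt{nh}))$. Therefore, for small $h_*$ and a constant $v$,

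$$\operatorname{Cov}_s(U,V)=f(0)\int KJ+O\big(h+s/\sqrt{nh}\big)\ge\kappa,\qquad\operatorname{Var}_sU\le v .$$

Since $\partial_sE_sV=\operatorname{Cov}_s(U,V)$, we get $E_{s_0}V\ge1$. Using also Jensen's inequality and $\partial_s^2\log Ee^{sU}=\operatorname{Var}_sU$, we obtain

$$E[Ve^{s_0U}]\ge Ee^{s_0U}\ge e^{-s_0B},\qquad Ee^{2s_0U}\le e^{2s_0B+2vs_0^2}.$$

Take

$$T=\hat f_h(0)-(nh)^{-1/2}\exp\big(s_0U-3s_0B-2vs_0^2\big).$$

Expanding the square gives $nh\,R(f,T)\le EV^2-\exp(-4s_0B-2vs_0^2)$, which proves the bound.

Under (c), apply this to the main sample conditionally on the pilot sample, and keep $S_n$ when $\hat h_1$ is outside the stated range. At a regular density $n\hat h_1^5$ converges in probability to a positive constant. So the gain is at least a constant times $n^{-4/5}$.

(ii) We use the one-dimensional family of [5], with a Gaussian prior in place of the Cramér–Rao inequality. Let $f_0$ be constant on $I_1$, with $a<f_0(0)<L$, and put $r=K(0)/\|K\|^2-1>0$. Form $f_{n,g}$ as in Lemma 1, with the bandwidth $h$ and with $g=\mu K/\|K\|$. For $|\mu|\le A:=c\sqrt C$ and large $n$, this density belongs to $\mathscr B$. Now $b=0$ and, after scaling to $\sigma=1$, $\mu(g)=\mu$ and $t(g)=(1+r)\mu$.

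Suppose that along a subsequence some estimates have risk ratio at most $1-\gamma$ on $\mathscr B$, with $\gamma>0$. The argument leading to (2.6) gives a rule $\delta$ with

$$E_\mu(\delta-(1+r)\mu)^2\le(1-\gamma)(1+r^2\mu^2)\qquad(|\mu|\le A).$$

By truncation we may assume that $|\delta|\le(1+r)A$. For the prior $\Pi=N(0,1/r)$, the Bayes estimate of $(1+r)\mu$ is $Z$ itself, and its risk is $1+r^2\mu^2$. Comparing the Bayes risks of $\delta$ and $Z$ yields

$$\gamma\,\Pi([-A,A])\le4(1+r)^2\int_{|\mu|>A}\mu^2\,d\Pi .$$

Hence $\gamma\le e^{-c_2C}$ for large $C$. □

*Remark.* — Three points are not settled here. We have no closed form for $\rho$ between the two regimes of (2.9). The exponents $c_1$ and $c_2$ in Theorem 3 are not matched. For Woodroofe's whole-sample rule, the guarantee of our competitors is proved in the form (2.1) only, and not over all densities.
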